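# Uniform Large Deviations of Local Sampling on a Manifold: A Proof with Two Nets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Manifold Learning algorithms work with small neighborhoods on an unknown manifold, and each neighborhood must contain enough sample points. The main theorem of Yanovich (2016) bounds the probability that some interior ball of radius ε contains too few of them. We give a short proof of this bound, with its stated prefactor and exponent. Every ball is shown to contain two disjoint sets, a large one from a short list and a small one from a longer list, and Chernoff's inequality is applied to both lists. The only geometric input is a lower bound on the volume of a ball. The argument also replaces the ambient dimension in the prefactor by the intrinsic one.

**Keywords:** Manifold Learning, Large Deviations, Finite Nets

## Introduction

Methods such as Locally Linear Embedding (Roweis and Saul, 2000) and Laplacian Eigenmaps (Belkin and Niyogi, 2003) assemble a description of a manifold from many local descriptions. Their analysis requires all neighborhoods to be well populated at once. Yanovich (2016) studies the number of sample points in a small ball, and concludes in Theorem 5 with a large deviation bound that is uniform in the center. That theorem is our subject.

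The original argument uses expansions of the volume element and of geodesic distance, a Ricci curvature estimate, a change of integration domain, moment estimates and Bernstein's inequality. Its last step replaces a ball of radius $\varepsilon$ by one of radius $\varepsilon/3$. In dimension $q$ this loses a factor $3^q$ in the expected count, so that step does not reach the stated threshold.

Other standard methods give related bounds. One may shrink the balls slightly and take a union bound over one net, as in Aizenbud and Sober (2021, Lemma B.1), but the prefactor then grows as the relative deviation decreases. Balakrishnan *et al*. (2013) treat balls centered at sample points and net points. Wu and Wu (2020, Corollary 2.2) treat all centers on a closed manifold, with a prefactor polynomial in the sample size. The relative Vapnik-Chervonenkis inequality (Anthony and Shawe-Taylor, 1993), recently sharpened with an elementary proof by Portier (2026), has a similar prefactor and the constant $1/4$ in the exponent, whereas the theorem asks for $4/9$. Nearly optimal exponents are available from the much longer chaining arguments of Alexander (1984) and Talagrand (1994).

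Our proof is a single step of chaining with brackets (Dudley, 1978). Assigning most of the deviation to the coarse level is a classical device of the chaining literature just cited. The simplification is to use only inner approximations of prescribed mass. No upper volume bound, variance estimate, symmetrization or entropy integral is then needed. The idea of bounding volume by projection onto the tangent space is taken from Niyogi *et al*. (2008, Lemma 5.3).

The next two sections introduce the problem and outline the argument. Sections Data Model and Main Results give the assumptions and statements. Three lemmas are stated in Section Some Definitions and Lemmas and applied in Section Proof of Main Theorems. They are proved in Appendices A and B, after the Conclusion. Appendix C shows that the original statement must be read for large samples.

## Local Sampling Problem

Let $X_1,\dots,X_N$ be a sample from a $q$-dimensional manifold $\mathbb X\subset\mathbb R^p$, $1\le q<p$. Write $n(E)$ for the number of sample points in a set $E$, and put

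$$B_r(X)=\{Y\in\mathbb X:\|Y-X\|<r\},\qquad N_\varepsilon(X)=n(B_\varepsilon(X)).$$

The set of interior centers is

$$\mathbb X_\varepsilon=\{X\in\mathbb X:\ \exp_Xv\text{ is defined in }\mathbb X\text{ for all }v\in T_X(\mathbb X),\ \|v\|<\varepsilon\}.$$

The problem is to bound $\inf_{X\in\mathbb X_\varepsilon}N_\varepsilon(X)$ from below with high probability.

## Results Description

Up to a fraction $O(\varepsilon^2)$, the guaranteed mass of every ball is carried by two disjoint subsets, a *core* and a *patch*. There are $O(\varepsilon^{-q})$ cores and $O(\varepsilon^{-3q})$ patches. A patch has so little mass that its Chernoff bound is at most the cube of the bound for a core. Hence, if the cores contribute $u$ to the union bound, the patches contribute at most $u^3$.

This gives the finite-sample Theorem 2, from which Yanovich's theorem, our Theorem 1, follows by comparing constants. For completeness, Theorem 3 recovers the results for a fixed center. It plays no part in the main proof.

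## Data Model

We keep the labels of Yanovich (2016).

- **M1-M3.** $\mathbb X=f(\mathbb B)$, where $\mathbb B\subset\mathbb R^q$ is open and bounded, $f$ is a homeomorphism onto $\mathbb X$, and $q$ is known.
- **M4.** For the Jacobi matrix $J_f$, the eigenvalues of $J_f^TJ_f$ lie in an interval $[c_J,C_J]\subset(0,\infty)$.
- **M5-M6.** The second and third partial derivatives of $f$ exist and have norms at most $C_H$ and $C_T$, respectively.
- **M7-M8.** $\mathbb X$ has finite condition number and is geodesically convex.
- **S1-S2.** The sample is i.i.d. with law $\mu$. Its density $p_\mu$ with respect to Riemannian volume has infimum $p_{\min}>0$ and supremum $p_{\max}<\infty$.
- **S3** (for Theorem 3 only). The density is $C^2$ with bounded derivatives.
- **P1-P3.** The radius $\varepsilon=\varepsilon(N)$ satisfies, respectively, $\varepsilon\to0$, $N\varepsilon^q\to\infty$ and $N\varepsilon^{q+4}\to0$.

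Let $a$ be the edge of the smallest axis-parallel cube containing $\mathbb X$, and let $V_q$ be the volume of the unit ball in $\mathbb R^q$. Put

$$m=N\varepsilon^qV_qp_{\min}$$

and define the constants

$$\kappa=\frac{qC_H}{c_J},\qquad K=q(1+\kappa^2),\qquad A=1+\frac{(3600q)^q}{V_qp_{\min}},\qquad \varepsilon_0=\min\left\{\frac1{\sqrt{2K}},\frac{(6a\sqrt p)^p}{2A}\right\}.$$

*Note 1.* The proofs do not use M7 or M8. Events involving an infimum will be covered by finitely many measurable events, so the bounds hold for outer probability.

## Main Results

**Theorem 1 (uniform large deviation).** Assume M1-M8 and S1-S2, and consider the inequality

$$P\left(\inf_{X\in\mathbb X_\varepsilon}\frac{N_\varepsilon(X)}{N\varepsilon^qV_q}\le p_{\min}(1-z)-\varepsilon^2\frac{Cp_{\max}}{V_qp_{\min}}\right)\le\left(\frac{6a\sqrt p}{\varepsilon}\right)^p\exp\left(-\frac{4z^2N\varepsilon^qV_qp_{\min}^2}{9p_{\max}}\right).\tag{1}$$

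(a) Under P1-P3, for all sufficiently large $N$, it holds for every $z>0$ and every $C\ge0$. Explicitly, it suffices that

$$\varepsilon\le\varepsilon_0\qquad\text{and}\qquad K\varepsilon^2\sqrt m\le1/200.\tag{2}$$

(b) With $C=V_qp_{\min}/\varepsilon_0^2$, it holds for all $N\ge1$, $\varepsilon>0$ and $z>0$.

*Note 2.* Theorem 5 of Yanovich (2016) is (1) under P1-P3, for $\varepsilon$ below a fixed constant, with

$$C=C_{\mathbb E}=8p_{\max}+C_{Ric}+1.$$

Here $C_{Ric}$ is a positive linear combination of $C_H$, $C_H^2$ and $C_T$, with coefficients depending only on $q,c_J,C_J$. Part (a) proves that theorem, and shows that its $\varepsilon^2$ term can be dropped. The words "sufficiently large $N$" are implicit in P1-P3 and are necessary: Appendix C shows that (1) with $C=C_{\mathbb E}$ can fail at an individual $N$. Part (b) covers every $N$ by changing only this constant.

**Theorem 2 (finite-sample bound).** Assume M1-M6, S1-S2 and $K\varepsilon^2\le1/2$. Then, for all $N\ge1$ and $z>0$,

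$$P\left(\inf_{X\in\mathbb X_\varepsilon}N_\varepsilon(X)\le(1-z-K\varepsilon^2)m\right)\le2A\varepsilon^{-q}e^{-0.45z^2m}.\tag{3}$$

**Theorem 3 (fixed center).** Assume M1-M6, S1-S3 and P1-P2. Fix $X\in\mathbb X$ and put $\lambda=N\varepsilon^qV_qp_\mu(X)$.

(a) $N_\varepsilon(X)/\lambda\to1$ in probability. The conditional density of $X_1$ given $X_1\in B_\varepsilon(X)$ equals $(1+o(1))/(V_q\varepsilon^q)$, uniformly on that ball.

(b) Under P3, $(N_\varepsilon(X)-\lambda)/\sqrt\lambda$ is asymptotically standard normal. For large $N$ and all $0<z<1/16$,

$$P\big(\pm(N_\varepsilon(X)-\lambda)\ge z\lambda\big)\le e^{-z^2\lambda/4}.$$

Without S3, the lower tail bound holds with $m$ in place of $\lambda$.

*Note 3.* This covers Theorems 1-4 of Yanovich (2016), with one correction. Theorem 4 there is printed with $4$ in place of $1/4$. Its proof arrives at $1/4$, and the value $4$ contradicts the normal limit. In (1) we keep the printed constant $4/9$.

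## Some Definitions and Lemmas

### Mass of a Ball

**Lemma 1.** If $\kappa\varepsilon\le1$, $X\in\mathbb X_\varepsilon$ and $0<r\le\varepsilon$, then

$$\mu(B_r(X))\ge p_{\min}V_qr^q\left(1-\kappa^2r^2/6\right)^q.$$

### Finite Nets

A subset of $\mathbb X_\varepsilon$ is an *$r$-net* if every point of $\mathbb X_\varepsilon$ is at Euclidean distance less than $r$ from one of its points.

**Lemma 2.** If $\kappa\varepsilon\le1$ and $0<r\le\varepsilon$, there is an $r$-net with at most $(3/r)^q/(V_qp_{\min})$ points.

### Lower Tail of a Count

The *deficit* of a Borel set $E$ is $\Delta(E)=N\mu(E)-n(E)$.

**Lemma 3** (Chernoff, 1952). If $\mu(E)>0$ and $t>0$, then

$$P(\Delta(E)\ge t)\le\exp\left(-\frac{t^2}{2N\mu(E)}\right).$$

We also use the intermediate value property of measures without atoms (Sierpiński, 1922): a Borel set $E$ has Borel subsets of every mass between $0$ and $\mu(E)$.

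## Proof of Main Theorems

**Proof of Theorem 2.** Put $\rho=1/1200$ and $\delta=\rho\varepsilon/q$. The hypothesis gives $\varepsilon^2\le1/2$ and $\kappa\varepsilon\le1$. By Lemma 1 and Bernoulli's inequality, for $X\in\mathbb X_\varepsilon$ and $0\le s<1$,

$$N\mu(B_{(1-s)\varepsilon}(X))\ge(1-s)^q(1-\kappa^2\varepsilon^2)^qm\ge(1-qs-q\kappa^2\varepsilon^2)m.\tag{4}$$

By Lemma 2, there are a $\delta$-net $\mathbb W$ and an $\varepsilon^3$-net $\mathbb Y$ with

$$|\mathbb W|\le A\varepsilon^{-q},\qquad|\mathbb Y|\le A\varepsilon^{-3q}\le(A\varepsilon^{-q})^3.$$

For each $W\in\mathbb W$, use (4) with $s=\varepsilon^2+\rho/q$ to choose a core

$$Q_W\subset B_{\varepsilon-\varepsilon^3-\delta}(W),\qquad N\mu(Q_W)=(1-K\varepsilon^2-\rho)m.$$

For each $Y\in\mathbb Y$, fix $W(Y)\in\mathbb W$ within distance $\delta$ of $Y$. The ball $B_{\varepsilon-\varepsilon^3}(Y)$ contains $Q_{W(Y)}$, and by (4) its expected count is at least $(1-K\varepsilon^2)m$. So we can choose a patch

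$$D_Y\subset B_{\varepsilon-\varepsilon^3}(Y)\setminus Q_{W(Y)},\qquad N\mu(D_Y)=\rho m.$$

None of these choices depends on the sample.

Any $X\in\mathbb X_\varepsilon$ is within $\varepsilon^3$ of some $Y\in\mathbb Y$. Then $B_\varepsilon(X)$ contains the disjoint sets $Q_{W(Y)}$ and $D_Y$, so

$$N_\varepsilon(X)\ge(1-K\varepsilon^2)m-\Delta(Q_{W(Y)})-\Delta(D_Y).$$

On the event in (3), therefore, some core has deficit at least $0.95zm$ or some patch has deficit at least $0.05zm$. By Lemma 3, this has probability at most

$$|\mathbb W|\,e^{-0.95^2z^2m/2}+|\mathbb Y|\,e^{-0.05^2z^2m/(2\rho)}\le u+u^3,\qquad u=A\varepsilon^{-q}e^{-0.45z^2m},$$

because $0.95^2/2>0.45$ and $0.05^2/(2\rho)=1.5>3\cdot0.45$. Finally, $\min\{1,u+u^3\}\le2u$. ∎

**Proof of Theorem 1.** If $\varepsilon\le\varepsilon_0$, then $K\varepsilon^2\le1/2$ and, since $p\ge q+1$, also $2A\varepsilon^{-q}\le(6a\sqrt p/\varepsilon)^p$. As $p_{\min}\le p_{\max}$, it is then enough to bound the probability in (1) by

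$$2A\varepsilon^{-q}e^{-4z^2m/9}.\tag{5}$$

(a) By P1 and P3, condition (2) holds for all large $N$. If $z^2m\le1$, then (5) exceeds $1$. Otherwise (2) gives $K\varepsilon^2\le z/200$. The event in (1) implies $\inf N_\varepsilon\le(1-z)m$. Apply Theorem 2 with $z-K\varepsilon^2\ge0.995z$ in place of $z$, and note that $0.45\cdot0.995^2>4/9$.

(b) The event in (1) now implies $\inf N_\varepsilon\le(1-z-\varepsilon^2/\varepsilon_0^2)m$. This is impossible if $\varepsilon>\varepsilon_0$. If $\varepsilon\le\varepsilon_0$, Theorem 2 gives (5), because $\varepsilon_0^{-2}\ge K$. ∎

**Proof of Theorem 3.** Near $X$, the manifold is a $C^2$ graph $v\mapsto X+v+h(v)$ over $T_X(\mathbb X)$, with $h$ normal, $h(0)=0$ and $Dh(0)=0$. In this chart the volume element is $1+O(\|v\|^2)$ and the distance to $X$ is $\|v\|+O(\|v\|^3)$. The density is $p_\mu(X)$ plus a linear term plus $O(\|v\|^2)$. The linear term integrates to zero over a centered disc, so

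$$N\mu(B_\varepsilon(X))=\lambda(1+O(\varepsilon^2)).$$

Part (a) follows from Chebyshev's inequality and the continuity of $p_\mu$.

Under P3 we have $\varepsilon^2\lambda=o(\sqrt\lambda)$. The count is binomial with variance asymptotic to $\lambda\to\infty$, so Lindeberg's theorem gives the normal limit. This limit also gives the tail bounds when $z^2\lambda\le1$, since $e^{-1/4}>1/2$.

When $z^2\lambda>1$, we have $\varepsilon^2=o(z)$ uniformly. Bernstein's inequality bounds either tail of a binomial variable at distance $t$ from its mean $\nu$ by $\exp(-t^2/(2\nu+2t/3))$. Taking $t=(1-o(1))z\lambda$ gives the claim.

Without S3, apply the same binomial argument to a subset of $B_\varepsilon(X)$ with expected count $(1-K\varepsilon^2)m$. Such a subset exists by (4), since $X\in\mathbb X_\varepsilon$ for small $\varepsilon$. ∎

## Conclusion

The uniform large deviation theorem follows from a lower volume bound, two nets and the lower tail of the binomial distribution. The proof needs neither a condition number nor geodesic convexity, and it gives a prefactor of order $\varepsilon^{-q}$ instead of $\varepsilon^{-p}$. The geometry enters only through Lemma 1.

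## Appendix A. Facts from Differential Geometry

For tangent vectors $v=J_f\alpha$ and $w=J_f\beta$, the second fundamental form $II(v,w)$ is the normal component of $\sum_{i,j}\alpha_i\beta_j\,\partial_i\partial_jf$. By M4 and M5,

$$\|II(v,w)\|\le C_H\|\alpha\|_1\|\beta\|_1\le\kappa\|v\|\|w\|.$$

A parallel tangent field $w(t)$ along a curve $\gamma$ has constant length and satisfies $w'=II(\gamma',w)$. In particular, a geodesic has normal acceleration $\gamma''=II(\gamma',\gamma')$. By M4-M6 the geodesic equation has locally Lipschitz coefficients, so $\exp_X$ is continuous on its domain.

**Proof of Lemma 1.** It suffices to treat $r<\varepsilon$ and then let $r\uparrow\varepsilon$. Let $\pi$ be the orthogonal projection onto $T_X(\mathbb X)$, and put $g(v)=\pi(\exp_Xv-X)$.

Take a unit-speed geodesic $\gamma$ from $X$ and a parallel unit tangent field $w$ along it. Since $\gamma''(t)\perp w(t)$,

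$$|\langle\gamma''(t),w(0)\rangle|=|\langle\gamma''(t),w(0)-w(t)\rangle|\le\kappa\cdot\kappa t.$$

As $w(0)$ is arbitrary, $\|\pi\gamma''(t)\|\le\kappa^2t$. Integrating twice gives

$$\|g(v)-v\|\le\kappa^2r^3/6\qquad\text{for }\|v\|\le r.$$

Let $y\in T_X(\mathbb X)$ satisfy $\|y\|<r-\kappa^2r^3/6$. The continuous map $v\mapsto y+v-g(v)$ sends the closed ball of radius $r$ into its interior. By Brouwer's theorem it has a fixed point $v$. Thus $g(v)=y$ and $\|\exp_Xv-X\|\le\|v\|<r$.

Consequently $\pi(B_r(X)-X)$ contains an open $q$-dimensional ball of radius $r-\kappa^2r^3/6$. Orthogonal projection does not increase $q$-dimensional volume, and $p_\mu\ge p_{\min}$, which gives the bound. ∎

## Appendix B. Proofs of the Remaining Lemmas

**Proof of Lemma 2.** Points of $\mathbb X_\varepsilon$ at mutual distances at least $r$ are centers of disjoint balls of radius $r/2$. By Lemma 1, each of these balls has mass at least $p_{\min}V_q(r/3)^q$. So there are at most $(3/r)^q/(V_qp_{\min})$ such points, and a maximal family of them is an $r$-net. ∎

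**Proof of Lemma 3.** Put $\nu=N\mu(E)$. For $s\ge0$,

$$\mathbb Ee^{s\Delta(E)}=e^{s\nu}\left(1+\mu(E)(e^{-s}-1)\right)^N\le e^{\nu(e^{-s}-1+s)}\le e^{\nu s^2/2}.$$

Apply Markov's inequality with $s=t/\nu$. ∎

## Appendix C. The Need for a Large Sample

This example only supports Note 2. It rests on the known $\varepsilon^2$ correction to the volume of an extrinsic ball (Karp and Pinsky, 1989).

Take $q=3$, $p=4$ and the spherical cap $f(b)=(b,\sqrt{R^2-\|b\|^2})$, $\|b\|<R/2$, with the uniform law. The density is proportional to $R^{-3}$, while $C_{Ric}=O(R^{-2})$ as $R\to0$. Hence $c=C_{\mathbb E}/(V_3p_{\min})$ stays bounded, and we can fix $R$ with $c<3/(40R^2)$. With $C=C_{\mathbb E}$, the event in (1) is $\inf N_\varepsilon\le(1-z-c\varepsilon^2)m$.

For every small $\varepsilon$ the pole lies in $\mathbb X_\varepsilon$, and its ball has volume

$$4\pi\int_0^\varepsilon r^2\sqrt{1-\frac{r^2}{4R^2}}\,dr\le V_3\varepsilon^3\left(1-\frac{3\varepsilon^2}{40R^2}\right).$$

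Fix such an $\varepsilon$ and $0<z<(3/(40R^2)-c)\varepsilon^2$. As $N\to\infty$, the left side of (1) tends to $1$ by the law of large numbers, and the right side tends to $0$. So (1) fails at some pairs $(N,\varepsilon)$ with $\varepsilon$ arbitrarily small. Any one such pair can be inserted into a sequence $\varepsilon(N)$ without affecting P1-P3.
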